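# Size-Independent Robustness Margins in Cooperative Output Regulation of Discrete-Time Heterogeneous Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how much parametric uncertainty cooperative output regulation can tolerate when the network is large and the exosystem has an exponentially growing mode. We bound this margin by comparing the probability of a round trip in the graph with its delay. The bound covers linear time-invariant local controllers that are strictly causal in the virtual tracking error and do not exchange their states. They may be nonidentical, of any order, and globally designed. We then consider all lifts of a given network, that is, its enlargements that no follower can locally distinguish from it. Suppose that the standard regulator conditions hold, the exosystem has one growing mode, and the followers are strictly proper and either single-output or in a specified multi-output class. Then a margin common to all lifts is achievable if, and only if, the structured Lyapunov inequality is feasible on every lift. Both properties are equivalent to an explicit spectral radius condition, under which an agent-wise local design suffices. For identical such followers, we also find the exact threshold over undirected graphs.

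## I. Introduction

### A. Literature Review

The robust cooperative output regulation problem (RCORP) asks the followers of a multi-agent system (MAS) to track a leader despite disturbances and parameter errors. For heterogeneous followers, internal model-based controllers have been designed from agent-wise small-gain conditions [2], [3] and from a global structured Lyapunov inequality [4]. Gül and Sarsılmaz [1] develop both viewpoints in discrete time. They show that their local design is more conservative than their global one, and that the global one still misses some stabilizing gains. Their formulation only requires the set $\Delta$ of tolerated uncertainties to be a neighborhood of the origin. It leaves open how large $\Delta$ can be, and whether the missed gains help once its size matters.

Limitations of large networks are mostly known for identical controllers. Unstable modes restrict the graphs on which consensus is possible [5], [6]. Fixed gains can lose stability as a network grows [7], and an unstable pole prevents a uniform sensitivity bound on homogeneous strings [8]. Disturbance amplification in strings is proved in [9] using finite propagation speed, and in [10] for heterogeneous controllers. Concerning conservatism, diagonal scaling becomes exact when the uncertainty class is suitably enlarged [11], while [12] studies how limited information weakens distributed certificates. These studies do not bound the real parametric margin of nonidentical controllers that are redesigned for each network.

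### B. Contribution

This article bounds the margin of every control law of the form (2) in terms of round trips in the graph (see Theorem 1). The bound allows any number of outputs and any exosystem with a growing mode.

The main result concerns strictly proper followers, one growing mode, and a condition on zeros that is automatic for a single output. Under the standard regulator conditions, a margin common to all lifts is achievable exactly when
$$\rho(\Gamma H)<1.$$
Here $H$ is the normalized adjacency matrix, and the diagonal matrix $\Gamma$ holds one explicit number per follower. The same condition characterizes feasibility of the structured Lyapunov inequality on all lifts (see Theorem 3). In this setting, therefore, neither global knowledge nor higher controller order extends the range of size-independent robustness. Beyond the threshold, the RCORP may remain solvable. On a family of rings we show that it does, and determine the exponentially small optimal margin up to a linear factor (see Example 1). For identical followers on undirected graphs, the exact threshold is strictly more permissive (see Theorem 4).

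The new content lies in the converse statements. Their starting point is the observation in [13] that a real gain margin forces an analytic function to omit a ray. The constructions use known tools: small-gain design [2], [3], the optimality of static state feedback in $\mathcal H_\infty$ control [14], and second-order Richardson acceleration [15]. Lifts were used to express local indistinguishability in [16], and ours are voltage lifts [17].

### C. Notation

We write $\rho(\cdot)$ for the spectral radius, $\mathbf 1$ for a vector of ones, and $\mathbf e_k$ for a unit vector. Transfer functions are written in $w=1/z$, and $\overline{\mathbb D}$ is the closed unit disk. A rational matrix is *stable* if it has no poles in $\overline{\mathbb D}$. It is *divisible* by a scalar function if the quotient is stable. For a stable scalar $f$, let $\langle f\rangle$ be the mean of $|f|^{1/6}$ on the unit circle. Note that $\langle f_1+f_2\rangle\le\langle f_1\rangle+\langle f_2\rangle$.

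## II. Problem Formulation

As in [1], the followers $i=1,\dots,N$ and the exosystem are
$$x_i^+=\bar A_ix_i+\bar B_iu_i+E_iv,\quad y_i=\bar C_ix_i+\bar D_iu_i,\quad v^+=A_0v,\tag{1}$$
with tracking errors $e_i=y_i-Fv\in\mathbb R^p$. The vector $\delta$ collects the entries of the deviations of all barred matrices from their nominal values $A_i,B_i,C_i,D_i$.

The graph has no self-loops. An edge $j\to i$ has weight $a_{ij}>0$, and $a_{ij}=0$ otherwise. Follower $i$ has in-degree $d_i=\sum_ja_{ij}$ and pinning gain $g_i\ge0$, with $d_i+g_i>0$. We allow all followers to be pinned, which does not affect the results quoted from [1]. Put
$$H_{ij}=\frac{a_{ij}}{d_i+g_i},\qquad \mathcal W=(I-H)\otimes I_p,\qquad \mu_i=\sum_jH_{ij}e_j.$$
The virtual tracking error is $e_{\mathrm vi}=e_i-\mu_i$. A *control law* is any system
$$z_i^+=G_{1i}z_i+G_{2i}e_{\mathrm vi}+G_{3i}x_i,\qquad u_i=K_{1i}x_i+K_{2i}z_i.\tag{2}$$
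Its real matrices and their sizes may depend on $i$ and on the entire nominal MAS. The closed-loop matrix is $\bar A_{\mathrm g}$, with nominal value $A_{\mathrm g}$.

We call (2) *standard* if $G_{3i}=0$ and every $(G_{1i},G_{2i})$ equals a fixed $p$-copy internal model $(G_1,G_2)$ of $A_0$ in the sense of [1, Condition 3]. Only the gains $K_i=[K_{1i}\ K_{2i}]$ then remain to be chosen. The set $K_{\mathrm S}$ consists of the gains that satisfy the *structured Lyapunov inequality* $A_{\mathrm g}PA_{\mathrm g}^{\mathrm T}\prec P$ for some $P\succ0$ that is block diagonal with respect to the local states $\xi_i=(x_i,z_i)$.

**Definition 1.** A control law *has margin* $\varepsilon\in(0,1]$ if, whenever $\|\delta\|_\infty\le\varepsilon$, the matrix $\bar A_{\mathrm g}$ is Schur and all $e_i(t)$ tend to zero for all initial states and all $E_i,F$. The *optimal margin* $\varepsilon^\star$ is the supremum of the margins of all control laws, or zero if no control law has a margin.

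**Definition 2.** An *$n$-fold lift* of the MAS has $n$ nominal copies of each follower, with independent uncertainties. Its normalized adjacency matrix has blocks $H_{ij}\Pi_{ij}$, where the $\Pi_{ij}$ are $n\times n$ permutation matrices.

Thus each copy of follower $i$ listens to one copy of each neighbor of $i$, with the original weight. For instance, long directed rings are lifts of short ones.

**Problem 1.** Determine when the infimum of $\varepsilon^\star$ over all lifts is positive.

**Remark 1.** Growing modes also describe convergence rates. Suppose that $A_0=1$ and that $\rho(\bar A_{\mathrm g})<\sigma$ is required for a given $\sigma\in(0,1)$. Dividing all state equations by $\sigma$ gives the present problem with $A_0=1/\sigma$, and changes margins by at most a factor $\sigma$.

## III. A Bound on the Margin of Every Control Law

We use the following standard regulator conditions.

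**Condition 1.** Every follower is reachable from the leader. Equivalently, $\rho(H)<1$.

**Condition 2.** No eigenvalue of $A_0$ lies in the open unit disk.

**Condition 3.** Each $(A_i,B_i)$ is stabilizable, and $\begin{bmatrix}A_i-\lambda I&B_i\\C_i&D_i\end{bmatrix}$ has full row rank at every eigenvalue $\lambda$ of $A_0$.

Choose $J_i$ with $A_i+B_iJ_i$ Schur. The transfer matrix from $u_i-J_ix_i$ to $y_i$ is
$$R_i(w)=D_i+w(C_i+D_iJ_i)\big(I-w(A_i+B_iJ_i)\big)^{-1}B_i.$$
Let $b_i$ be the monic polynomial whose roots are the common zeros in $\overline{\mathbb D}$ of the entries of $wR_i$, with multiplicity. Let $\theta_i$ be a real Blaschke product formed from the roots in the open disk. These roots do not depend on $J_i$, since changing $J_i$ multiplies $R_i$ by a stable matrix with a stable inverse.

From now on, fix an eigenvalue $\lambda$ of $A_0$ with $|\lambda|>1$, and put
$$w_0=1/\lambda,\qquad \gamma_i=1/|\theta_i(w_0)|\ge|\lambda|,\qquad\Gamma=\operatorname{diag}(\gamma_i).$$
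Condition 3 makes $\gamma_i$ finite. For a single-input single-output follower with relative degree $r_i$ and zeros $\zeta$,
$$\gamma_i=|\lambda|^{r_i+1}\prod_{|\zeta|>1}\left|\frac{\bar\zeta\lambda-1}{\lambda-\zeta}\right|.$$

Let $V=(I-H)^{-1}$, and let $\tau\ge1$ be its largest row sum. For distinct $i,j$ in the same strongly connected component, put
$$h_{ij}=\frac{V_{ij}V_{ji}}{V_{ii}V_{jj}}.$$
This is the probability that the Markov chain with matrix $H$ travels from $i$ to $j$ and back before the leader absorbs it. Let $\Theta_{ij}$ be the greatest common Blaschke divisor of the products $\theta_{k_1}\cdots\theta_{k_\ell}$ over all walks $j\to k_1\to\dots\to k_\ell=i$. It is divisible by $w^{\operatorname{dist}(j,i)}$.

Given a control law, let $A_k^\circ$ be the nominal state matrix of follower $k$ and its controller, with $e_{\mathrm vk}$ regarded as an input. Let $-L_k$ be the transfer matrix from $e_{\mathrm vk}$ to $y_k$. Define
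$$L=\operatorname{diag}(L_k),\qquad S=(I+L\mathcal W)^{-1},\qquad \hat S=I-S,$$
and denote the $p\times p$ blocks of $S$ by $S_{kl}$.

This section only uses the uncertainties $[\bar C_k\ \bar D_k]=(I+\Lambda_k)[C_k\ D_k]$. With $\Lambda=\operatorname{diag}(\Lambda_k)$, they replace $L$ by $(I+\Lambda)L$ and leave each $A_k^\circ$ unchanged. Hence they replace $S$ by $S(I+\Lambda\hat S)^{-1}$, and
$$\frac{\det(I-w\bar A_{\mathrm g})}{\det(I-wA_{\mathrm g})}=\det(I+\Lambda\hat S).\tag{3}$$
In the next two lemmas, Conditions 1–3 hold and the control law has margin $\varepsilon$.

**Lemma 1.** The following statements are true:

(i) $S$ is stable, $S(0)=I$, and $S(w_0)=0$.

(ii) At each zero of $\theta_k$, the matrix $L_k$ is analytic and vanishes to at least the same order.

(iii) $S_{ij}$ is divisible by $\Theta_{ij}$.

*Proof.* (i) The matrix $S$ maps an additive output disturbance to the tracking error, so it is stable. Also, $L(0)=0$. Take all $E_k=0$, an eigenvector $v_0$ of $A_0$ for $\lambda$, and $F$ with $Fv_0\ne0$. Complex initial states are allowed by linearity. With $r=\mathbf 1\otimes Fv_0$, regulation gives
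$$S(w_0)\big(I+\Lambda\hat S(w_0)\big)^{-1}r=0$$
for all small $\Lambda$. Setting $\Lambda=0$ shows that $\hat S(w_0)r=r$. Differentiating at $\Lambda=0$ then gives $S(w_0)\Lambda r=0$. The vectors $\Lambda r$ span $\mathbb C^{Np}$, so $S(w_0)=0$.

(ii) The signal $u_k-J_kx_k$ is a linear function of $\xi_k$. Thus $L_k$ equals $wR_k$ times a matrix that is analytic wherever $I-wA_k^\circ$ is invertible. It suffices to prove this invertibility at a zero $\omega\ne0$ of $\theta_k$. An eigenvector of $A_k^\circ$ for $1/\omega$ would have output $y_k=R_k(\omega)(u_k-J_kx_k)=0$. Extended by zeros, it would be an eigenvector of $A_{\mathrm g}$ for $1/\omega$. This is impossible because $A_{\mathrm g}$ is Schur.

(iii) Fix $|\omega|<1$, and let $\mathcal Z=\{k:\theta_k(\omega)=0\}$. Write $L=L'+L''$, where $L'$ retains the blocks indexed by $\mathcal Z$. Since $L'(\omega)=0$, the matrix
$$S''=(I+L''\mathcal W)^{-1}=(I-SL'\mathcal W)^{-1}S$$
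is analytic at $\omega$. Uniformly near $\omega$,
$$S=\sum_{n\ge0}S''(-L'\mathcal WS'')^n.$$
By the Neumann series at $w=0$, an off-diagonal block $S''_{kl}$ is identically zero unless some walk from $l$ to $k$ enters no node of $\mathcal Z$. A nonzero off-diagonal block $(L'\mathcal W)_{kl}$ corresponds to an edge entering $k\in\mathcal Z$, and vanishes at $\omega$ at least to the order of $\theta_k$. Each nonzero product contributing to $S_{ij}$ therefore yields a walk from $j$ to $i$, and vanishes at least to the order of that walk's Blaschke product. ∎

Let $c_0\ge1$ bound the absolute values of the entries of all $C_k$ and $D_k$, and put $\eta=\varepsilon/c_0$.

**Lemma 2.** Every entry $f$ of a block $S_{kk}$ satisfies $\langle f\rangle\le4\eta^{-1/6}$. For $i\ne j$, every product $f$ of an entry of $S_{ij}$ and an entry of $S_{ji}$ satisfies $\langle f\rangle\le4\eta^{-1/3}$.

*Proof.* Take scalar indices $\alpha,\beta$ in block $i$ and $\alpha',\beta'$ in block $j$. For $s,s'\in[0,\eta]$, the choice $\Lambda=s\mathbf e_\alpha\mathbf e_\beta^{\mathrm T}+s'\mathbf e_{\alpha'}\mathbf e_{\beta'}^{\mathrm T}$ gives $\|\delta\|_\infty\le\varepsilon$. With brackets denoting scalar entries, (3) becomes
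$$f_{s,s'}=(1+s\hat S[\beta,\alpha])(1+s'\hat S[\beta',\alpha'])-ss'S[\beta,\alpha']S[\beta',\alpha].$$
This function has no zeros in $\overline{\mathbb D}$, equals $1$ at $w=0$, and is affine in each of $s,s'$. Hence each of $f_{\eta,0}$, $f_{0,\eta}$, and $f_{\eta,\eta}/f_{\eta,0}$ omits $(-\infty,0]$.

A product $f$ of at most two of these functions has an analytic sixth root that equals $1$ at $0$ and has argument in $(-\pi/3,\pi/3)$. Thus $|f|^{1/6}\le2\operatorname{Re}f^{1/6}$, and the mean value property gives $\langle f\rangle\le2$. Both claims follow by subadditivity from
$$\eta\hat S[\beta,\alpha]=f_{\eta,0}-1,\qquad \eta^2S[\beta,\alpha']S[\beta',\alpha]=f_{\eta,0}f_{0,\eta}-f_{\eta,\eta}.\qquad∎$$

If a stable $f$ is divisible by a finite Blaschke product $\Theta$, then subharmonicity of $|f/\Theta|^{1/6}$ gives
$$|(f/\Theta)(w)|\le\left(\frac{1+|w|}{1-|w|}\langle f\rangle\right)^6,\qquad|w|<1.\tag{4}$$

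**Theorem 1.** Let Conditions 1–3 hold, and let $\lambda$ be an eigenvalue of $A_0$ with $|\lambda|>1$. There is a constant $c$, depending only on $p$, $|\lambda|$, and $c_0$, with the following property. If a control law has margin $\varepsilon$, then all distinct $i,j$ in the same strongly connected component satisfy
$$\log\frac{h_{ij}}{|\Theta_{ij}(w_0)\Theta_{ji}(w_0)|}\le c\,\log\frac2\varepsilon\,\log\frac{2\tau}\varepsilon.\tag{5}$$

*Proof.* Since $S(w_0)=0$, we study a ratio from which the controller cancels at $w_0$. Put $\Theta=\Theta_{ij}\Theta_{ji}$ and
$$\phi_1=\det S_{ii}\det S_{jj},\qquad\phi_2=\Theta^{-p}\det S_{ij}\det S_{ji}.$$
Let $r_0=(1+|w_0|)/2$. By Lemmas 1 and 2 and (4),
$$\|S_{kk}\|\le M\ \text{ for all }k,\qquad|\phi_1|,|\phi_2|\le M^{2p}\qquad\text{on }|w|\le r_0,$$
where $M=c_1/\varepsilon$ and $c_1\ge2$ depends only on $p,|\lambda|,c_0$.

Let $\psi$ be a Möbius map of $\overline{\mathbb D}$ onto this disk with $\psi(0)=w_0$. Put $r_1=1/(12M\tau^2)$ and $U=\psi(r_1\overline{\mathbb D})$. The Schwarz lemma gives $\|S_{kk}\|\le1/(12\tau^2)$ on $U$.

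We first show that $\phi_2/\phi_1$ is analytic on $U$. Since $\hat S(w_0)=I$, the rational matrix $X=L^{-1}=\mathcal WS\hat S^{-1}$ exists and vanishes at $w_0$. It is block diagonal, with blocks $X_k$. Moreover, $S=\Omega X$ with $\Omega=(X+\mathcal W)^{-1}$.

At a point of $U$ where $\|X\|\le1/(3\tau^2)$, the Neumann series in the block maximum norm converges and gives
$$\|\Omega_{kk}-V_{kk}I\|\le\tau\sum_{n\ge1}(3\tau)^{-n}\le\tfrac12.$$
Since $V_{kk}\ge1$, we obtain $\|\Omega_{kk}^{-1}\|\le2$. Then $X_k=\Omega_{kk}^{-1}S_{kk}$ improves the assumed bound to $\|X\|\le1/(6\tau^2)$. The function $\|X\|$ is continuous from the connected set $U$ to $[0,\infty]$ and vanishes at $w_0$. The improved bound therefore holds throughout $U$.

By Lemma 1(ii) and $L_kX_k=I$, no $\theta_k$ vanishes on $U$. Consequently,
$$\frac{\phi_2}{\phi_1}=\frac{\det\Omega_{ij}\det\Omega_{ji}}{\Theta^p\det\Omega_{ii}\det\Omega_{jj}}$$
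is analytic on $U$, with value $(h_{ij}/\Theta(w_0))^p$ at $w_0$.

Let $\mathcal M(r)$ be the mean of the nonpositive subharmonic function $\log(|\phi_1\circ\psi|/M^{2p})$ on the circle of radius $r$. Jensen's inequality for $\phi_2/\phi_1$ yields
$$p\log\big(h_{ij}/|\Theta(w_0)|\big)\le-\mathcal M(r_1).\tag{6}$$
Put $b=|\psi^{-1}(0)|=|w_0|/r_0$ and $r_2=(1+b)/2>r_1$. Since $\phi_1(0)=1$, Poisson's inequality gives
$$-\mathcal M(r_2)\le2p\,\frac{r_2+b}{r_2-b}\log M.$$
Finally, $\mathcal M$ is convex in $\log r$ and $\mathcal M(1)\le0$. Hence
$$-\mathcal M(r_1)\le\frac{\log r_1}{\log r_2}\big(-\mathcal M(r_2)\big).$$
Substituting these bounds into (6) proves (5). ∎

**Corollary 1.** In the setting of Theorem 1, let the graph be connected and undirected, with unit weights and a single nonzero pinning gain equal to $1$. Then its diameter is at most $c'\log(2/\varepsilon)\log(2N/\varepsilon)$, where $c'$ depends only on $p,|\lambda|,c_0$. With these three quantities fixed, $\varepsilon^\star\to0$ whenever the diameter divided by $\log N$ tends to infinity.

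*Proof.* Write $V=\mathcal L^{-1}\operatorname{diag}(d_k+g_k)$, where $\mathcal L$ is the grounded Laplacian. The entries of $\mathcal L^{-1}$ are the voltages caused by a unit current that leaves through the pinning edge, so they lie in $[1,N]$. Hence $h_{ij}\ge N^{-2}$ and $\tau\le N^3$. Apply (5) to a pair at maximal distance, using $|\Theta_{ij}(w_0)|\le|\lambda|^{-\operatorname{dist}(j,i)}$. ∎

## IV. Agent-Wise Local Design With a Size-Independent Margin

The matching construction needs two further conditions.

**Condition 4.** Each $wR_i/b_i$ has rank $p$ throughout $\overline{\mathbb D}$.

**Condition 5.** The minimal polynomial of $A_0$ has exactly one root of modulus greater than $1$, counted with multiplicity. This root is $\lambda$, which is then real.

For $p=1$, Condition 4 holds by the definition of $b_i$. It also holds if the matrix in Condition 3 has full row rank on and outside the unit circle and the first nonzero Markov parameter has rank $p$. Condition 5 permits arbitrary polynomial and sinusoidal modes.

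Let $m_0(w)$ be the reversed minimal polynomial of $A_0$. Call a stable real rational function $\varphi$ *admissible* for follower $i$ if $b_i$ divides $\varphi$ and $m_0$ divides $1-\varphi$.

**Lemma 3.** Under Conditions 2, 3, and 5, for every $\hat\gamma_i>\gamma_i$ there is an admissible $\varphi$ with $\|\varphi\|_\infty<\hat\gamma_i$.

*Proof.* By Condition 3, $b_i$ and $m_0$ are coprime, so there is an admissible polynomial $\varphi_0$. Let $m_1$ be the monic factor of $b_im_0$ containing its roots on the unit circle. For $0<r<1$, the function
$$\varphi_r=\varphi_0+\left(\frac{\theta_i}{\theta_i(w_0)}-\varphi_0\right)\frac{m_1(w)}{m_1(rw)}$$
is admissible. These functions are uniformly bounded, because $|w-\omega|\le2|rw-\omega|$ when $|w|=|\omega|=1$.

At a root of $m_1$, the value of $\varphi_r$ is $0$ or $1$. Elsewhere on the circle, $|\varphi_r|\to\gamma_i$ as $r\to1$. Thus $\max(|\varphi_r|-\gamma_i,0)$ tends to zero boundedly and pointwise, hence weakly in the space of continuous functions on the circle. By Mazur's lemma, some convex combination of these functions has norm less than $\hat\gamma_i-\gamma_i$. The same combination of the $\varphi_r$ is the required $\varphi$. ∎

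Under Condition 4, $wR_i/b_i$ has a stable real right inverse $R_i^\dagger$. For an admissible $\varphi$, the stable matrix $Q_\varphi=wR_i^\dagger\varphi/b_i$ satisfies
$$Q_\varphi(0)=0,\qquad R_iQ_\varphi=\varphi I_p.\tag{7}$$

With the standard internal model and $v=0$, the nominal local dynamics are
$$\xi_i^+=A_{\mathrm oi}\xi_i+B_{\mathrm oi}u_i+B_{\mathrm fi}\mu_i,\qquad e_i=C_{\mathrm oi}\xi_i+D_iu_i,$$
where
$$A_{\mathrm oi}=\begin{bmatrix}A_i&0\\G_2C_i&G_1\end{bmatrix},\quad B_{\mathrm oi}=\begin{bmatrix}B_i\\G_2D_i\end{bmatrix},\quad B_{\mathrm fi}=\begin{bmatrix}0\\-G_2\end{bmatrix},\quad C_{\mathrm oi}=[C_i\ \ 0].$$
Condition 3 makes $(A_{\mathrm oi},B_{\mathrm oi})$ stabilizable (see [1, Section V]). Put $A_{\mathrm fi}=A_{\mathrm oi}+B_{\mathrm oi}K_i$ and $C_{\mathrm fi}=C_{\mathrm oi}+D_iK_i$.

We use the bounded real lemma in the following form. The system $\xi^+=A\xi+B\mu$, $e=C\xi$ has $A$ Schur and $\mathcal H_\infty$ norm less than $\gamma$ if, and only if, some $P\succ0$ satisfies
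$$\begin{bmatrix}A\\C\end{bmatrix}P\begin{bmatrix}A\\C\end{bmatrix}^{\mathrm T}\prec\begin{bmatrix}P-BB^{\mathrm T}&0\\0&\gamma^2I\end{bmatrix}.\tag{8}$$
Equivalently, $\mathcal V(\xi)=\gamma^2\xi^{\mathrm T}P^{-1}\xi$ satisfies
$$\mathcal V(\xi^+)-\mathcal V(\xi)<\gamma^2|\mu|^2-|e|^2\quad\text{for }(\xi,\mu)\ne0.\tag{9}$$

**Lemma 4.** Under Conditions 2–5, for every $\hat\gamma_i>\gamma_i$ the linear matrix inequalities (LMIs)
$$\Sigma_i=\begin{bmatrix}P_i&Y_i^{\mathrm T}\\Y_i&Z_i\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}A_{\mathrm oi}&B_{\mathrm oi}\\C_{\mathrm oi}&D_i\end{bmatrix}\Sigma_i\begin{bmatrix}A_{\mathrm oi}&B_{\mathrm oi}\\C_{\mathrm oi}&D_i\end{bmatrix}^{\mathrm T}\prec\begin{bmatrix}P_i-B_{\mathrm fi}B_{\mathrm fi}^{\mathrm T}&0\\0&\hat\gamma_i^2I\end{bmatrix}\tag{10}$$
are feasible. With $K_i=Y_iP_i^{-1}$, the triple $(A_{\mathrm fi},B_{\mathrm fi},C_{\mathrm fi})$ satisfies (8) with $P_i$ and $\hat\gamma_i$.

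*Proof.* Take $\varphi$ from Lemma 3, and set $u_i=J_ix_i+Q_\varphi\mu_i$. By (7), the zero-state responses satisfy
$$e_i=\varphi\mu_i,\qquad z_i=w(I-wG_1)^{-1}G_2(\varphi-1)\mu_i.$$
Since $m_0(I-wG_1)^{-1}$ is stable, the transfer matrices from $\mu_i$ to $\xi_i$ and $u_i$ are stable and vanish at $0$.

Choose $K^0$ with $A_{\mathrm oi}+B_{\mathrm oi}K^0$ Schur. The same responses result from $u_i=K^0\xi_i+Q^0\mu_i$ for a stable $Q^0$ with $Q^0(0)=0$. Append a Schur realization of $Q^0$. The resulting system is Schur, has norm less than $\hat\gamma_i$, and expresses $(\xi_i,u_i)$ as a matrix $\mathcal E$ times its state.

Take $P$ from (8) for this system, and delete the rows and columns of (8) that belong to the appended state. This gives (10) with $\Sigma_i=\mathcal EP\mathcal E^{\mathrm T}$. The last claim follows because (10) implies $P_i\succ0$ and $Z_i\succeq K_iP_iK_i^{\mathrm T}$. ∎

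**Theorem 2.** Let Conditions 2–5 hold, and obtain $K_i$ from (10) with $\hat\gamma_i>\gamma_i$. There are numbers $\varepsilon_i\in(0,1]$, each depending only on follower $i$ and its design, with the following property. On every graph with $\rho(\operatorname{diag}(\hat\gamma_i)H)<1$, these gains belong to $K_{\mathrm S}$ and the standard control law has margin $\min_i\varepsilon_i$.

*Proof.* Follower $i$ satisfies (9) with a storage function $\mathcal V_i$. This is a strict matrix inequality, so it persists when the follower's parameters change by at most some $\varepsilon_i$.

Put $\hat H=\operatorname{diag}(\hat\gamma_i)H$, $\alpha=(I-\hat H)^{-1}\mathbf 1$, and $\beta=(I-\hat H^{\mathrm T})^{-1}\mathbf 1$. These vectors are positive, with $\hat H\alpha\le\alpha$ and $\hat H^{\mathrm T}\beta\le\beta$. By the Cauchy–Schwarz inequality,
$$\sum_i\frac{\beta_i}{\alpha_i}\hat\gamma_i^2|\mu_i|^2\le\sum_{i,j}\beta_i\hat H_{ij}\frac{|e_j|^2}{\alpha_j}\le\sum_j\frac{\beta_j}{\alpha_j}|e_j|^2.$$
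Hence $\sum_i(\beta_i/\alpha_i)\mathcal V_i$ is a strict Lyapunov function whenever $\|\delta\|_\infty\le\min_i\varepsilon_i$. The inverse of its block-diagonal matrix solves the structured Lyapunov inequality. Finally, $\rho(H)\le\rho(\hat H)<1$. Under Conditions 1 and 2, a nominally stabilizing standard control law regulates whenever $\bar A_{\mathrm g}$ is Schur [1, Theorem 1]. ∎

## V. Exact Condition for a Margin Common to All Lifts

Passing to a lift preserves the row sums of all powers of $H$ and of $\operatorname{diag}(\hat\gamma_i)H$. It therefore preserves their spectral radii and $\tau$.

For positive integers $q_1,\dots,q_N$, define the *counting lift* on the group $\mathbb G=\prod_k\mathbb Z_{q_k}$ as follows. Follower $(k,s)$, where $s\in\mathbb G$, listens to $(l,s-\mathbf e_k)$ with weight $H_{kl}$. Along a walk, the $k$th coordinate of $s$ counts entries into copies of $k$ modulo $q_k$.

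**Lemma 5.** Let Conditions 1–3 hold. If $\rho(\Gamma H)>1$, then there are $c>0$ and $n$-fold lifts, with $n$ arbitrarily large, on which $\varepsilon^\star\le\exp(-cn^{1/(2N)})$.

*Proof.* We have $\limsup_\ell(\operatorname{tr}(\Gamma H)^\ell)^{1/\ell}=\rho(\Gamma H)$. Hence there are $i$ and $\beta>1$ such that $((\Gamma H)^\ell)_{ii}\ge\beta^\ell$ for infinitely many $\ell$.

Fix such an $\ell$. Group the closed walks of length $\ell$ at $i$ by their numbers $\nu_k$ of entries into each node $k$. There are at most $(\ell+1)^N$ groups. For some $\nu$, the total $H$-weight $\omega_\nu$ of its group therefore satisfies
$$\omega_\nu\prod_k\gamma_k^{\nu_k}\ge\beta^\ell(\ell+1)^{-N}.$$

Take the counting lift with $q_k=\max(2\nu_k,1)$ and its distinct nodes $i'=(i,0)$ and $j'=(i,\nu)$. The selected walks lead from $i'$ to $j'$ and from $j'$ to $i'$. Thus $h_{i'j'}\ge\omega_\nu^2/\tau^2$. Conversely, every walk between these nodes enters copies of $k$ at least $\nu_k$ times. Thus $\prod_k\theta_k^{2\nu_k}$ divides $\Theta_{i'j'}\Theta_{j'i'}$. By Theorem 1, every margin $\varepsilon$ on this lift satisfies
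$$2\ell\log\beta-2N\log(\ell+1)-2\log\tau\le c\log^2(2\tau/\varepsilon).$$
Hence $\varepsilon\le\exp(-c'\sqrt\ell)$ for large $\ell$. The claim follows from $\ell/N\le n\le(2\ell)^N$. ∎

The next proof extracts local supply rates from a separable Lyapunov function, an idea used in [18].

**Lemma 6.** Let Conditions 1–3 hold. If $K_{\mathrm S}\ne\emptyset$ on the counting lift with all $q_k=2$, then $\rho(\Gamma H)<1$.

*Proof.* By [1, Lemma 6], the structured Lyapunov inequality is an LMI in the blocks of $P$ and $KP$. This LMI is invariant under the translations of $\mathbb G$. Averaging gives a solution in which all copies of a follower have the same blocks.

Change the local coordinates so that $P=I$. Restrict the closed loop to states $\xi_{(k,s)}=\xi_k\prod_l\sigma_l^{s_l}$, where $\sigma\in\{\pm1\}^N$. For every such $\sigma$ and every $\xi\ne0$, we obtain
$$\sum_k\Big(\big|A_{\mathrm fk}\xi_k+\sigma_kB_{\mathrm fk}\textstyle\sum_lH_{kl}C_{\mathrm fl}\xi_l\big|^2-|\xi_k|^2\Big)<0.\tag{11}$$
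Taking only one nonzero $\xi_k$ shows that $\|A_{\mathrm fk}\|<1$.

Let $T_k=wC_{\mathrm fk}(I-wA_{\mathrm fk})^{-1}B_{\mathrm fk}$. This is $wR_k$ times a stable matrix, so $\theta_k$ divides it. The $p$-copy internal model gives $T_k(w_0)=I$. In particular, $C_{\mathrm fk}$ is onto. For $e,\mu\in\mathbb C^p$, define
$$\mathcal Q_k(e,\mu)=\max_{C_{\mathrm fk}\xi=e}\big(|A_{\mathrm fk}\xi+B_{\mathrm fk}\mu|^2-|\xi|^2\big).$$
The objective is strictly concave in $\xi$, and its maximizer is a real matrix times $(e,\mu)$. Therefore
$$\mathcal Q_k(e,\mu)=e^*Q_1e+2\operatorname{Re}(e^*Q_2\mu)+\mu^*Q_3\mu$$
with real matrices satisfying $Q_1\preceq0\preceq Q_3$.

Fix a real vector $f\ne0$, and put $\kappa_l=f^{\mathrm T}Q_lf$. For $|w|=1$, the vector $\xi=w(I-wA_{\mathrm fk})^{-1}B_{\mathrm fk}f$ satisfies $A_{\mathrm fk}\xi+B_{\mathrm fk}f=\xi/w$. Hence $\mathcal Q_k(T_k(w)f,f)\ge0$.

Write $T_kf=\vartheta f+d$ with $\vartheta=\theta_k/\theta_k(w_0)$. Then $d/\theta_k$ is stable and vanishes at $w_0$. The Poisson means at $w_0$ of $\vartheta$, $|\vartheta|^2$, $d$, and $\bar\vartheta d$ are thus $1$, $\gamma_k^2$, $0$, and $0$. Averaging the last inequality and using $d^*Q_1d\le0$ gives
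$$\gamma_k^2\kappa_1+2\kappa_2+\kappa_3\ge0.$$
Since $\gamma_k\ge1$ and $\kappa_3\ge0$, every $r\ge1/\gamma_k$ satisfies
$$\max_\pm\mathcal Q_k(f,\pm rf)=\kappa_1+2r|\kappa_2|+r^2\kappa_3\ge0.\tag{12}$$

Suppose that $\rho_0=\rho(\Gamma H)\ge1$, and let $\alpha\ge0$ be a Perron vector. Then $(H\alpha)_k=\rho_0\alpha_k/\gamma_k$. Choose $\sigma_k$ to attain the maximum in (12) for $r=\rho_0/\gamma_k$, and let $\xi_k$ be $\alpha_k$ times the corresponding maximizer. Then $C_{\mathrm fk}\xi_k=\alpha_kf$, so $\xi\ne0$. Every summand in (11) is nonnegative, a contradiction. ∎

**Theorem 3.** Let Conditions 1–5 hold, and let $D_i=0$ for all $i$. The following statements are equivalent:

(i) The infimum of $\varepsilon^\star$ over all lifts is positive.

(ii) $\rho(\Gamma H)<1$.

(iii) $K_{\mathrm S}\ne\emptyset$ on every lift.

(iv) There are gains $K_1,\dots,K_N$ and $\varepsilon>0$ such that the standard control law using $K_i$ on every copy of follower $i$ has margin $\varepsilon$ on every lift.

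*Proof.* If (ii) holds, choose $\hat\gamma_i>\gamma_i$ with $\rho(\operatorname{diag}(\hat\gamma_i)H)<1$. Theorem 2 gives (iii) and (iv). Lemma 6 shows that (iii) implies (ii), and (iv) implies (i) by definition.

Suppose that (i) holds, so that every lift has a control law with a fixed margin $\varepsilon$. Replace each nominal pair $(C_i,0)$ by
$$(C_i+sC_iA_i,\ sC_iB_i),\tag{13}$$
where $s$ is small and $sw_0<0$. The same control laws have margin $\varepsilon/2$ about the new nominal values, and Conditions 1–3 persist.

The change (13) multiplies $R_i$ by $1+s/w$, which moves one zero of $\theta_i$ from $0$ to $-s$. Every $\gamma_i$ is therefore multiplied by
$$\kappa=\frac{|w_0|\,|1+sw_0|}{|w_0+s|}>1.$$
Lemma 5, applied to the new nominal MAS, gives $\kappa\rho(\Gamma H)\le1$. This proves (ii). ∎

**Remark 2.** The assumption $D_i=0$ serves only to exclude (i) when $\rho(\Gamma H)=1$. Lemmas 5 and 6 require neither this assumption nor Conditions 4 and 5.

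The following example shows that the RCORP can remain solvable beyond the threshold, but with an exponentially small optimal margin.

**Example 1.** Take the graph of [1, Example 1], for which $H_{12}=1/2$ and $H_{21}=1$. Let $A_i=B_i=C_i=1$, $D_i=0$, and $A_0=\lambda>1$. Then $\theta_i=w^2$, and the condition of Theorem 3 reads $\lambda^4<2$. The connected lifts are directed rings of $2n$ followers. If $\lambda^4>2$, there are $c_1,c_2>0$, depending only on $\lambda$, such that these rings satisfy
$$\frac{c_1}{n}\Big(\frac2{\lambda^4}\Big)^n\le\varepsilon^\star\le c_2\Big(\frac2{\lambda^4}\Big)^n\quad\text{for all large }n.\tag{14}$$

For the upper bound, take any control law with margin $\varepsilon$. Put $T_k=L_k/(1+L_k)$ and $\Phi=(1-2^{-n}\prod_kT_k)^{-1}$. On a ring, $S_{kk}=\Phi(1-T_k)$, so
$$1-1/\Phi=2^{-n}\prod_k(1-S_{kk}/\Phi).$$
Where $|\Phi|\ge2$, the inequality $\log(1+x)\le6x^{1/6}$ gives
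$$(n-1)(\log2)\,|\Phi|^{1/6}\le6\sum_k|S_{kk}|^{1/6}.$$
For $n\ge2$, it follows that $\Phi$ is stable and, by Lemma 2, that $\langle\Phi-1\rangle\le c\,\varepsilon^{-1/6}$ with an absolute constant $c$. The function $\Phi-1$ is divisible by $w^{4n}$. Since $L^{-1}(w_0)=0$, its value at $w_0$ is $1/(2^n-1)$. Now (4) gives the upper bound.

For the lower bound, use the standard control law with $G_1=\lambda$ and $G_2=1$. The gain $K_k$ assigns any real monic quadratic $\chi_k$ as the characteristic polynomial of $A_{\mathrm fk}$. The local transfer function is then $\chi_k(\lambda)/\chi_k(z)$, and
$$\det(zI-A_{\mathrm g})=\prod_k\chi_k(z)-2^{-n}\prod_k\chi_k(\lambda).$$
Choose the $\chi_k$ as the real quadratic factors of $z^{4n}+\kappa$, where $\kappa=\lambda^{4n}/(2^n-1)$. The determinant becomes $z^{4n}$.

The common modulus of the roots of the $\chi_k$ tends to $2^{-1/4}\lambda\in(1,\lambda)$. For large $n$, the gains are therefore uniformly bounded, and $|\chi_k|$ is uniformly bounded below on the unit circle and at $\lambda$. On that circle, uncertainty changes each local numerator and denominator by a relative amount $O(\|\delta\|_\infty)$. If $n\|\delta\|_\infty\le1$, it changes the determinant by $O(n\kappa\|\delta\|_\infty)$. Rouché's theorem and [1, Theorem 1] give the lower bound. In this design, none of the local matrices $A_{\mathrm fk}$ is Schur.

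## VI. Thresholds for Directed and Undirected Graphs

We finally fix one nominal follower and let the graph vary. Call a graph undirected if $a_{ij}=a_{ji}$ for all $i,j$.

**Theorem 4.** Let Conditions 2–5 hold, and let all followers have the same nominal model, with $D_i=0$ and $\gamma_i=\gamma$. Fix $0<\bar\rho<1$.

(i) The infimum of $\varepsilon^\star$ over all directed graphs with $\rho(H)\le\bar\rho$ is positive if, and only if, $\bar\rho\,\gamma<1$.

(ii) The infimum over all undirected graphs with $\rho(H)\le\bar\rho$ is positive if, and only if, $\bar\rho\,(\gamma+\gamma^{-1})/2<1$.

*Proof.* In (i), sufficiency follows from Theorem 2. Necessity follows from Theorem 3 for the two-node graph with $H_{12}=H_{21}=\bar\rho$.

For (ii), define $\beta>1$ by $\beta+\beta^{-1}=2/\bar\rho$. The stated condition is $\gamma<\beta$. Consider a path with unit edge weights and $d_k+g_k=2/\bar\rho$. It has $\rho(H)\le\bar\rho$, $\tau\le1/(1-\bar\rho)$, and
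$$V_{1N}=V_{N1}=\frac2{\bar\rho}\,\frac{\beta-\beta^{-1}}{\beta^{N+1}-\beta^{-N-1}}.$$
For its endpoints, the left side of (5) is $2N\log(\gamma/\beta)+O(1)$. A common margin therefore requires $\gamma\le\beta$. Applying this after the change (13) gives $\gamma<\beta$.

Conversely, let $\gamma<\beta$. By Lemma 3, choose an admissible $\varphi$ with $\|\varphi\|_\infty<\beta$, and put
$$\tilde\varphi=\frac{(\beta^2+1)\varphi}{\beta^2+\varphi^2}.$$
This function is admissible, since $1-\tilde\varphi=(1-\varphi)(\beta^2-\varphi)/(\beta^2+\varphi^2)$. For $|\omega|=1$,
$$1-\bar\rho(\operatorname{Re}\omega)\tilde\varphi=\frac{(\beta-\omega\varphi)(\beta-\bar\omega\varphi)}{\beta^2+\varphi^2}.\tag{15}$$
Hence $1-s\tilde\varphi(w)$ is bounded away from zero for $s\in[-\bar\rho,\bar\rho]$ and $w\in\overline{\mathbb D}$.

Give every follower the same controller
$$u_i=J_ix_i+Q_{\tilde\varphi}\eta_i,\qquad\eta_i=\tilde\varphi\eta_i-e_{\mathrm vi},$$
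using Schur realizations of both filters. They vanish at $w=0$, so this is a control law of the form (2). With $v=0$ and $\mu_i$ as input, the local loop is closed around a Schur system whose nominal transfer matrix is $R_iQ_{\tilde\varphi}-\tilde\varphi I=0$. For small $\delta$, the local loop is therefore Schur, with transfer matrix $\bar T_i=\tilde\varphi I+O(\|\delta\|_\infty)$ uniformly on $\overline{\mathbb D}$.

A diagonal similarity makes $H$ symmetric, with spectrum in $[-\bar\rho,\bar\rho]$, and leaves $\operatorname{diag}(\bar T_i)$ unchanged. By (15), there is an $\varepsilon>0$, independent of the graph, such that $I-\operatorname{diag}(\bar T_i)(H\otimes I_p)$ is invertible on $\overline{\mathbb D}$ for $\|\delta\|_\infty\le\varepsilon$. Thus $\bar A_{\mathrm g}$ is Schur.

In steady state, $\eta_i$ is linear in $v$. The filter $1-\tilde\varphi$ annihilates such signals because $m_0$ divides it. Hence $e_{\mathrm vi}=-(1-\tilde\varphi)\eta_i\to0$, and invertibility of $\mathcal W$ gives $e_i\to0$. ∎

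## VII. Conclusion

We bounded the parametric margin of every control law of the form (2) when the exosystem has a growing mode. For strictly proper followers under Conditions 1–5, the structured Lyapunov inequality is feasible on all lifts exactly when some control laws achieve a margin common to all lifts, and agent-wise LMIs then provide such laws. Two questions remain open. The first is the exact threshold for several growing modes or general multivariable zeros, where only our necessary conditions apply. The second is whether the product of logarithms in (5) can be replaced by a single logarithm, as Example 1 suggests.
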